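# Under-Coverage of Quantile Regression Without a Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression at a level $\alpha>1/2$ tends to cover a new label with probability below $\alpha$. Bai, Mei, Wang and Xiong showed that the shortfall is $(\alpha-1/2)\kappa+o(\kappa)$ in the limit $d/n\to\kappa$, for Gaussian inputs, a linear model and smooth independent noise.

We prove this law in finite samples, without Gaussian inputs and without a linear model. With $\kappa=(d+1)/(n+1)$, the expected coverage is $\alpha-(\alpha-1/2)\kappa+O\big((\kappa\log(e/\kappa))^{3/2}\big)$ for every $d\ge1$ and $n\ge d+2$. The result applies to all log-concave data densities, to well-conditioned mixtures of log-concave laws, and to arbitrary sub-exponential inputs perturbed by Gaussian noise. The exponent $3/2$ is optimal. Under a standard condition on the label density, the same expansion holds for the coverage conditional on the training data. The proof traces the bias to the $d+1$ interpolated training points, whose Lagrange multipliers we show to be nearly uniform.

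## 1 Introduction

This paper studies how often a learned quantile function bounds the label of a new example. Linear quantile regression [11] attains its nominal level $\alpha$ when the dimension $d$ is fixed and the sample size $n$ grows. When $d/n$ is not negligible, it typically falls short.

Bai, Mei, Wang and Xiong [1] quantified this effect for the model $y=w_\star^\top x+z$, with $x\sim\mathcal N(0,I_d)$ and smooth independent noise $z$. They proved that, as $d/n\to\kappa$ with $\kappa$ small, the coverage converges to $\alpha-(\alpha-1/2)\kappa+o(\kappa)$. The noise density appears throughout their calculation and cancels in the last line. This suggests that the formula has little to do with the model. Their proof, however, uses a Gaussian comparison inequality that relies on it.

We give a different proof, which explains the cancellation and removes the model. Our contributions are the following.

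- *We prove the under-coverage law at every $n$ and $d$, for a nonparametric class of distributions* (Section 3). The inputs may have dependent non-Gaussian coordinates, the noise may depend on the input, and the true quantile may be nonlinear.
- We replace the remainder $o(\kappa)$ by $O((\kappa\log(e/\kappa))^{3/2})$, uniformly over the class. This rate is optimal up to the logarithm, already within the Gaussian linear model (Section 3).
- We identify the source of the bias (Section 4). On average, each interpolated point contributes about $1/2$ to the coverage, and every other point contributes $\alpha$.
- The main technical tool is a comparison between regressions on $N$ and $N-2$ samples. It needs neither a limiting system of equations nor a local limit theorem (Section 5).

### 1.1 Related work

**Coverage in high dimensions.** Besides [1], the closest work is that of Gibbs, Cherian and Candès [10]. They show that the signs of the dual variables give the leave-one-out coverage indicators. They use this to design corrections, which they analyze in the proportional limit by Gaussian comparison. Their sign relation is our starting point, and the use of exchangeable dual variables goes back to their earlier paper [9]. Gibbs and Candès [8] give conjectural formulas for high-dimensional quantile regression and its coverage bias. We know of no earlier proof of the $(\alpha-1/2)d/n$ law for non-Gaussian inputs with $d$ proportional to $n$.

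**Distribution-free bounds.** Duchi [5] bounds the training-conditional coverage error by a term of order $\sqrt{(d/n)\log(n/d)}$, with no model. This is larger than the bias, so it gives neither its sign nor its size.

**Higher-order theory in fixed dimension.** The description of the fit by its interpolated points is due to Koenker and Bassett [11]. Portnoy [13] combines it with a saddlepoint approximation. Franguridi, Gafarov and Wüthrich [7] compute the bias of the coefficients to order $1/n$.

**Techniques.** We count optimal bases by exchangeability, as in scenario optimization [4]. We pass from product moments to concentration as in [14], and from stability to the accuracy of leave-one-out estimates in the spirit of [2].

## 2 Preliminaries

Let $(x_i,y_i)$ be i.i.d. from a distribution $P$ on $\mathbb R^d\times\mathbb R$, and fix $\alpha\in(0,1)$. Write $\tilde x=(1,x)$ and $\theta=(b,w)$, and set

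$$p=d+1,\qquad N=n+1,\qquad \kappa=\frac pN,\qquad L=\log\frac e\kappa,\qquad \alpha_\kappa=\alpha-\Big(\alpha-\frac12\Big)\kappa .$$

All norms are Euclidean.

**Coverage.** For $\theta\in\mathbb R^p$, let $\mathrm{Coverage}(\theta)=P(y\le\theta^\top\tilde x)$. For a learned $\theta$, this is a function of the training data.

**Quantile regression.** With the pinball loss $\ell(t)=\max\{\alpha t,(\alpha-1)t\}$, the estimator is

$$\hat\theta_n=\arg\min_\theta\mathcal L_n(\theta),\qquad \mathcal L_n(\theta)=\sum_{i=1}^n\ell(y_i-\theta^\top\tilde x_i).$$

Suppose $P$ has a density and $n\ge d+2$. Then almost surely the minimizer is unique and interpolates exactly $p$ points, called the *basis* (Lemma B.1). There are unique *multipliers* $\eta_i$ with $\sum_i\eta_i\tilde x_i=0$, where $\eta_i=\alpha$ above the fit, $\eta_i=\alpha-1$ below it, and $\eta_i\in I:=(\alpha-1,\alpha)$ on the basis.

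## 3 Quantile regression under-covers without a model

The coverage of $\hat\theta_n$ is unchanged by an invertible affine map of $x$ and by a positive rescaling of $y$. Our assumptions therefore only need to hold after such a change. Log-concave laws may be degenerate; in particular, point masses are log-concave.

**Assumption A** (Nondegenerate mixture).

(a) $P$ has a Lebesgue density.

(b) $\mathbb E\exp|u^\top x|\le2$ for every unit vector $u$.

(c) There is a latent variable $\xi$ such that the law of $(x,y)$ given $\xi$ is almost surely log-concave, and $\mathbb E[\mathrm{Cov}(x\mid\xi)]\succeq\sigma^2I_d$ for some $\sigma>0$.

Subject to (a) and (b), this covers the following cases.

1. **Log-concave $P$.** Take $\xi$ constant. After whitening and scaling $x$, both (b) and (c) hold with an absolute $\sigma$, by Borell's lemma [3, Chapter 2].
2. **Random coefficients.** Let $y=b(\xi)+w(\xi)^\top x$, with $x$ log-concave and independent of $\xi$. Again $\sigma$ is absolute. This includes the model of [1] with *any* noise density.
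3. **Smooth densities.** Let $P$ have density $e^{-V}$ with $\|\nabla_x^2V\|_{\rm op}\le K$. Take $\xi=(y,x+G/\sqrt K)$ with an independent $G\sim\mathcal N(0,I_d)$. The conditional potential of $x$ has Hessian between $0$ and $2KI_d$, so the Cramér–Rao bound gives $\sigma^2=1/(2K)$. An example is Gaussian $x$ and $y=\mu(x)+z$, where $z$ is logistic and $\mu$ has bounded gradient and Hessian.
4. **Perturbed inputs.** Let $x=x_0+\sigma G$, with $(x_0,y)$ arbitrary and independent of $G$. Take $\xi=(x_0,y)$.
5. **Contamination.** Mix any of the above, with weight $q$, with an arbitrary distribution. Then $\sigma^2$ becomes $q\sigma^2$.

The next assumption is used only to control fluctuations over the training data. It does not require the true quantile to be linear.

**Assumption B** (Label density). There is $\theta_\star$ with $\mathbb E[(\alpha-\mathbf 1\{y\le\theta_\star^\top\tilde x\})\tilde x]=0$. The density of $y-\theta_\star^\top\tilde x$ given $x$ is at most $\beta$ on $\mathbb R$ and at least $1/\beta$ on $[-1,1]$.

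**Theorem 1** (Under-coverage without a model). *Let $d\ge1$ and $n\ge d+2$.*

*(a) Under Assumption A, there is $C=C(\alpha,\sigma)$ such that*

$$\big|\mathbb E\,\mathrm{Coverage}(\hat\theta_n)-\alpha_\kappa\big|\le C(\kappa L)^{3/2}.$$

*(b) Under Assumptions A and B, there is $C=C(\alpha,\sigma,\beta)$ such that*

$$\mathbb E\Big(\big|\mathrm{Coverage}(\hat\theta_n)-\alpha_\kappa\big|-C(\kappa L)^{3/2}\Big)_+\le C\,d^{3/8}\sqrt{\frac{\log n}{n}}.$$

*The constants depend on $\alpha$ only through a lower bound on $\min(\alpha,1-\alpha)$.*

Section 5 outlines the argument, and Appendix C gives the proof.

**Implications.** For $\alpha>1/2$, part (a) gives strict under-coverage in expectation whenever $n\ge C(\alpha,\sigma)\,d$. It also justifies a correction that needs no estimation. If $\kappa\le\min(\alpha,1-\alpha)$, fitting at level $(\alpha-\kappa/2)/(1-\kappa)$ gives expected coverage $\alpha+O((\kappa L)^{3/2})$. Closed-form adjustments of this kind were known for the Gaussian linear model; see [10, Section 2.1].

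**Comparison with existing results.** The setting of [1, Theorem 1] satisfies both assumptions. The right side of (b) is at most $Cn^{-1/8}\sqrt{\log n}$. So if $d/n$ tends to a positive constant, then with probability tending to one,

$$\big|\mathrm{Coverage}(\hat\theta_n)-\alpha+(\alpha-\tfrac12)\kappa\big|\le2C(\kappa L)^{3/2}.$$

This recovers the sign and the expansion in [1], with an explicit remainder. By (a), the remainder in their limit is moreover bounded uniformly over the noise distribution.

**Optimality of the remainder.** The exponent in (a) cannot be raised. The proof is in Appendix E.

**Theorem 2** (The exponent $3/2$ is optimal). *Suppose $\alpha(1-\alpha)\ne1/6$. There are $c(\alpha)>0$ and arbitrarily small $\bar\kappa>0$ with the following property. For some noise law that is a mixture of three Gaussians, the Gaussian linear model satisfies*

$$\lim_{n\to\infty,\ d/n\to\bar\kappa}\big|\mathbb E\,\mathrm{Coverage}(\hat\theta_n)-\alpha_{\bar\kappa}\big|\ge c(\alpha)\,\bar\kappa^{3/2}.$$

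**Limits of the result.** Like [1, Theorem 1], our theorem is informative only for small $\kappa$. Unlike that theorem, it does not assert that the coverage has a limit, since $P$ may vary arbitrarily with $d$. Unperturbed discrete features are not covered. The condition $d\ge1$ is needed: for $d=0$ and $\alpha n\notin\mathbb Z$, the expected coverage is $\lceil\alpha n\rceil/(n+1)$, which can differ from $\alpha_\kappa$ by order $\kappa$.

## 4 The source of the under-coverage bias

### 4.1 An exact formula

Fit the regression to $N=n+1$ samples, and list the multipliers of the basis in random order as $\eta_{(1)},\dots,\eta_{(p)}$. Let $\mathrm{fr}(t)=t+\mathbf 1\{t<0\}$ be the fractional part on $[\alpha-1,\alpha]$. Every point outside the basis has $\mathrm{fr}(\eta_i)=\alpha$, and the intercept forces $\sum_i\eta_i=0$. Hence

$$\hat C:=\frac1N\sum_{i=1}^N\mathbf 1\{\eta_i<0\}=(1-\kappa)\alpha+\kappa\bar U,\qquad \bar U:=\frac1p\sum_{i=1}^p\mathrm{fr}(\eta_{(i)}).\tag{1}$$

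By the sign relation of [10], restated as Lemma B.2, $\hat C$ is the leave-one-out coverage. Thus

$$\mathbb E\,\mathrm{Coverage}(\hat\theta_n)=\mathbb E\hat C=(1-\kappa)\alpha+\kappa\,\mathbb E\,\mathrm{fr}(\eta_{(1)}).\tag{2}$$

If $\eta_{(1)}$ were uniform on $I$, the right side would be exactly $\alpha_\kappa$.

### 4.2 The multipliers are nearly uniform

Put $\varepsilon=\sqrt\kappa\,L^{3/2}$.

**Theorem 3** (Equidistribution of multipliers). *Under Assumption A there are $\kappa_0,C>0$, depending only on $(\alpha,\sigma)$, such that the following holds for $\kappa\le\kappa_0$. For every measurable $\varphi:I\to[0,1]$ with $\bar\varphi=\int_I\varphi>0$, and every integer $1\le k\le p/2$,*

$$\mathbb E\prod_{i=1}^k\varphi(\eta_{(i)})\le\Big(\bar\varphi+C\varepsilon\,\bar\varphi\log\frac e{\bar\varphi}\Big)^k+C\kappa^p.$$

In particular, the law of $\eta_{(1)}$ is within $O(\varepsilon)$ of uniform in total variation. The number $1/2$ in the coverage formula is the mean of a uniform fractional part, which is why the data distribution does not appear. The proof is in Appendix D.

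## 5 Proof overview of Theorem 1

**A density for the multipliers.** Fix $p$ candidate basis points, and let $\psi_j\in\{\alpha-1,\alpha\}$ record the side of their hyperplane on which point $j$ lies. Given these sides, the candidate multipliers are an affine function of $\sum_j\psi_jx_j$. Given also the latent variables, this sum is log-concave. We show that its log-density is $O(\sqrt{\kappa L})$-Lipschitz outside an event of probability $O(e^{-3pL})$. The candidate is optimal with probability $\binom Np^{-1}\ge e^{-pL}$, so this event is negligible even after conditioning on optimality.

**Resampling one multiplier.** We move one multiplier to a uniform position in $I$, and move a second so that their sum changes by an integer. The integer is absorbed by deleting two non-basis points from suitable sides of the fit. The result is an optimal basis for a regression on $N-2$ points with a linear penalty on the intercept. Exchangeability bounds the total probability of such configurations, which gives Theorem 3 and then Theorem 1(a).

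**From expected to conditional coverage.** Theorem 3 with $k\approx\sqrt p$ shows that $\hat C$ concentrates. With $k=1$, it shows that few basis multipliers are close to the ends of $I$. We use the latter fact to prove that one extra sample barely changes the coverage. This transfers the concentration from $\hat C$ to $\mathrm{Coverage}(\hat\theta_n)$.

## 6 Conclusion

The bias $(\alpha-1/2)d/n$ comes from the equidistribution of the multipliers of the interpolated points, and it holds well beyond the Gaussian linear model. It remains open to find the right logarithmic factor, to treat discrete inputs, and to decide whether the fluctuation term in Theorem 1(b) can be reduced to $O(n^{-1/2})$.

## References

[1] Y. Bai, S. Mei, H. Wang, C. Xiong. Understanding the under-coverage bias in uncertainty estimation. *NeurIPS*, 2021. arXiv:2106.05515.

[2] O. Bousquet, A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.* 2, 2002.

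[3] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[4] M. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.

[5] J. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.

[6] M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.* 69, 1997.

[7] G. Franguridi, B. Gafarov, K. Wüthrich. Bias correction for quantile regression estimators. arXiv:2011.03073.

[8] I. Gibbs, E. Candès. Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579, 2025.

[9] I. Gibbs, J. Cherian, E. Candès. Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B*, 2025.

[10] I. Gibbs, J. Cherian, E. Candès. Correcting the coverage bias of quantile regression. arXiv:2511.00820, 2025.

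[11] R. Koenker, G. Bassett. Regression quantiles. *Econometrica* 46, 1978.

[12] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[13] S. Portnoy. Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* 40, 2012.

[14] J. Schmidt, A. Siegel, A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8, 1995.

[15] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Technical tools

Below, $c,C,\kappa_0$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $(\alpha,\sigma)$, and also on $\beta$ where Assumption B is used.

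### A.1 Concentration

We use Bernstein's inequality and the existence of a $t$-net of the unit ball or sphere of $\mathbb R^k$ with at most $(1+2/t)^k$ points [16, Chapters 2 and 4]. We also use the following fact for $Y\ge0$:

$$\mathbb Ee^{Y/2}\le3\ \text{ and }\ \mathbb EY^2\ge s^2>0\quad\Longrightarrow\quad\mathbb E\min(Y,1)\ge c(s).\tag{3}$$

It follows from $Y^2\le T^2\min(Y,1)+Y^2\mathbf 1\{Y>T\}$ with $T$ large.

**Lemma A.1.** *Let $(F_j,M_j)_{j\le m}$ be i.i.d. random functions on $\mathbb R^k$. Suppose $M_j$ is a seminorm with $\mathbb Ee^{M_j(u)/2}\le3$ for unit $u$. Suppose also that $F_j(0)=0$ and $|F_j(u)-F_j(u')|\le M_j(u-u')$. For each $t>0$ there is $c=c(t)>0$ such that, if $k\le cm$, then with probability at least $1-3e^{-cm}$,*

$$\sup_{\|u\|\le1}\Big|\frac1m\sum_jF_j(u)-\mathbb EF_1(u)\Big|\le t.$$

*Proof.* For unit $u$, Markov's inequality gives $\mathbb P(\sum_jM_j(u)>6m)\le e^{-m}$. By a $1/2$-net, $m^{-1}\sum_jM_j(u)\le12\|u\|$ for all $u$, except with probability $5^ke^{-m}$. Also $\mathbb EM_1(u)\le3\|u\|$, so the centered average is then $15$-Lipschitz. Apply Bernstein's inequality with deviation $t/2$ on a $t/30$-net. ∎

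### A.2 Log-concave densities

Log-concavity is preserved by linear maps, independent sums and conditioning on convex sets. A log-concave law that is not supported on a hyperplane has a log-concave density with exponential tails [3, Chapter 2]. We use two further results.

- A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ [12, Lemma 5.5].
- A log-concave density $g$ on $\mathbb R^d$ with mean $\mu$ satisfies $\sup g\le e^dg(\mu)$ [6].

**Lemma A.2.** *Let $S$ have a log-concave density $g=e^{-U}$ on $\mathbb R^d$ with mean $\mu$. Suppose $\Lambda(a):=\log\mathbb Ee^{a^\top(S-\mu)}\ge M\|a\|^2$ for $\|a\|\le1$. If $0<3R<M$, then $U$ is finite on $\{\|s-\mu\|\le3R\}$. On $\{\|s-\mu\|\le2R\}$, its subgradients have norm at most $2d/R+9R/M$.*

*Proof.* Take $\mu=0$. By convexity, $\Lambda(a)\ge M\|a\|$ for $\|a\|\ge1$. Fix $\|s\|<M$. The function $a\mapsto a^\top s-\Lambda(a)$ is upper semicontinuous, vanishes at $0$, and is negative for $\|a\|>\|s\|/M$. So it has a maximizer $a$ with $\|a\|\le\|s\|/M$.

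The set where $\Lambda$ is finite is open, because integrable log-concave functions have exponential tails. Hence $\nabla\Lambda(a)=s$; that is, the density proportional to $g(t)e^{a^\top t}$ has mean $s$. Applying [6] to $g$ and to this density gives

$$\sup g\le e^dg(0)\le e^{2d}g(s)e^{a^\top s}.$$

Thus $U(s)-\inf U\le2d+\|s\|^2/M$. The convex function $U$ therefore oscillates by at most $2d+9R^2/M$ on the ball of radius $3R$. This bounds its subgradients on the ball of radius $2R$ as claimed. ∎

## B Properties of quantile regression

### B.1 Optimal bases

Let $P$ have a density, and consider any sample size $N\ge p+1$. Almost surely, any $p$ of the $\tilde x_i$ are linearly independent, and no $p+1$ data points lie on a hyperplane.

For a set $h$ of $p$ indices, let $\theta_h$ interpolate the points in $h$. For $j\notin h$, put $\psi_j=\alpha-\mathbf 1\{y_j<\theta_h^\top\tilde x_j\}$. Given $\gamma\in\mathbb R$, define $(\eta_i)_{i\in h}$ by

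$$\sum_{i\in h}\eta_i\tilde x_i+\sum_{j\notin h}\psi_j\tilde x_j=(\gamma,0,\dots,0).\tag{4}$$

Call $h$ *$\gamma$-optimal* if $(\eta_i)_{i\in h}\in I^p$. Let $\Omega_{N,\gamma}$ be the event that $\{1,\dots,p\}$ is $\gamma$-optimal for the first $N$ samples.

**Lemma B.1.** *(a) If $h$ is $\gamma$-optimal, then $\theta_h$ is the unique minimizer of $\mathcal L_N(\theta)+\gamma b$. Consequently $\mathbb P(\Omega_{N,\gamma})\le\binom Np^{-1}$.*

*(b) Almost surely, exactly one $h$ is $0$-optimal, and its multipliers are nonzero.*

*Proof.* (a) Put $\eta_j=\psi_j$ for $j\notin h$, and $r_i(\theta)=y_i-\theta^\top\tilde x_i$. By (4),

$$\mathcal L_N(\theta)+\gamma b=\sum_i\eta_iy_i+\sum_i\big[\ell(r_i(\theta))-\eta_ir_i(\theta)\big].$$

Each bracket is nonnegative and vanishes at $\theta_h$. For $i\in h$, it vanishes only when $r_i(\theta)=0$. This proves uniqueness. Distinct sets $h$ have distinct $\theta_h$, so at most one is $\gamma$-optimal. Exchangeability gives the probability bound.

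(b) The function $\mathcal L_N$ is coercive and piecewise linear, so some $\theta_h$ minimizes it. The subgradient condition gives (4) with $\gamma=0$ and $\eta_i\in[\alpha-1,\alpha]$. For any fixed $h$, condition on its points and on the $\psi_j$. Then $\sum_{j\notin h}\psi_jx_j$ has a density, so $(\eta_i)_{i\in h}$ has a density on a hyperplane $\{\sum_i\eta_i=\text{const}\}$. Since $p\ge2$, each coordinate almost surely avoids $\{\alpha-1,0,\alpha\}$. ∎

### B.2 Multipliers and coverage

The next lemma is a form of [10, Proposition 3.1]. With (1) and exchangeability, it gives (2).

**Lemma B.2.** *Let $n\ge p+1$, and let $\eta$ be the multipliers of $\hat\theta_N$, where $N=n+1$. Almost surely, $y_N\le\hat\theta_n^\top\tilde x_N$ if and only if $\eta_N<0$.*

*Proof.* The vector $\eta_N\tilde x_N$ is a subgradient of $\mathcal L_n$ at $\hat\theta_N$. Hence

$$\eta_N\tilde x_N^\top(\hat\theta_N-\hat\theta_n)\ge\mathcal L_n(\hat\theta_N)-\mathcal L_n(\hat\theta_n)\ge0.$$

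Adding $\eta_N(y_N-\hat\theta_N^\top\tilde x_N)\ge0$ gives $\eta_N(y_N-\hat\theta_n^\top\tilde x_N)\ge0$. Both factors are almost surely nonzero. ∎

## C Proof of Theorem 1

Both parts are trivial for $\kappa>\kappa_0$ after enlarging $C$, so assume $\kappa\le\kappa_0$. We use Theorem 3, whose proof in Appendix D does not depend on this section.

Apply Theorem 3 with $k=1$ to $\varphi=\mathrm{fr}$ and to $\varphi=1-\mathrm{fr}$. Both have $\bar\varphi=1/2$, so $|\mathbb E\,\mathrm{fr}(\eta_{(1)})-1/2|\le C\varepsilon$. Since $\kappa\varepsilon=(\kappa L)^{3/2}$, part (a) follows from (2).

Part (b) rests on two lemmas.

**Lemma C.1** (Concentration). *Under Assumption A, $\mathbb E(|\hat C-\alpha_\kappa|-C\kappa\varepsilon)_+\le C\kappa/\sqrt p$.*

**Lemma C.2** (Stability). *Under Assumptions A and B,*

$$\mathbb E\big|\mathrm{Coverage}(\hat\theta_N)-\mathrm{Coverage}(\hat\theta_n)\big|\le\omega_n:=Cp^{3/4}\frac{\log n}n.$$

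Write $Z_n=\mathrm{Coverage}(\hat\theta_n)$ and $a=\alpha_\kappa+C\kappa\varepsilon$, with $C$ from Lemma C.1. For small $\kappa_0$ we have $a\in(0,1)$. For $t>0$, let $G(z)=\min\{1,(z-a)_+/t\}$, so that $(z-a)_+\le t+(z-a)G(z)$. Using Lemma B.2, Lemma C.2 and exchangeability in turn,

$$\begin{aligned}
\mathbb E[(Z_n-a)G(Z_n)]&=\mathbb E[(\mathbf 1\{\eta_N<0\}-a)G(Z_n)]\\
&\le\mathbb E[(\mathbf 1\{\eta_N<0\}-a)G(Z_N)]+\omega_n/t\\
&=\mathbb E[(\hat C-a)G(Z_N)]+\omega_n/t.
\end{aligned}$$

By Lemma C.1, the last expectation is at most $C\kappa/\sqrt p\le C/\sqrt n$. Taking $t=\sqrt{\omega_n}$ gives $\mathbb E(Z_n-a)_+\le C\sqrt{\omega_n}$. The same argument with signs reversed bounds $\mathbb E(\alpha_\kappa-C\kappa\varepsilon-Z_n)_+$. This proves part (b). ∎

### C.1 Proof of Lemma C.1

By (1), it suffices to show $\mathbb E(|\bar U-1/2|-C\varepsilon)_+\le C/\sqrt p$. This is trivial for $p<4$. Otherwise take $k=\lfloor\sqrt p\rfloor\in[2,p/2]$ and $Y=(\bar U-k/p)_+$.

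For numbers $u_1,\dots,u_p\in[0,1]$, the sum of $u_{i_1}\cdots u_{i_k}$ over ordered tuples of distinct indices is at least $(\sum_iu_i-k)_+^k$. There are at most $p^k$ such tuples. Theorem 3 therefore gives

$$\mathbb EY^k\le(\tfrac12+C\varepsilon)^k+C\kappa^p\le q^k,\qquad q:=\tfrac12+C'\varepsilon,$$

where we used $\kappa^p\le2^{-k}\varepsilon$. Hence $\mathbb E(Y-q)_+\le\int_q^\infty(q/t)^k\,dt=q/(k-1)$. It follows that $\mathbb E(\bar U-q)_+\le k/p+q/(k-1)\le C/\sqrt p$. Replacing $\mathrm{fr}$ by $1-\mathrm{fr}$ gives the other side. ∎

### C.2 Proof of Lemma C.2

Write $\theta=\hat\theta_n$, $\theta'=\hat\theta_N$ and $\Delta=\theta'-\theta$. Let $r_j,r_j'$ be the residuals of the two fits, and $\eta_j,\eta_j'$ their multipliers. Put $e_j=y_j-\theta_\star^\top\tilde x_j$. Define

$$\mathcal T=\{j\le n:\operatorname{sign}r_j\ne\operatorname{sign}r_j'\},$$

$$\mathcal U=\{j\le n:\ r_jr_j'>0,\ |\tilde x_j^\top(\theta-\theta_\star)|\le1,\ |\tilde x_j^\top(\theta'-\theta_\star)|\le1\},$$

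with $\operatorname{sign}0=0$. We bound $\mathbb E|\mathcal T|$ from both sides.

**Step 1. A good event.** We show that, on an event $\mathcal E$ of probability at least $1-Ce^{-cn}$,

$$\|\Delta\|\le1\qquad\text{and}\qquad\sum_{j\in\mathcal U}|\tilde x_j^\top\Delta|\ge cn\|\Delta\|.\tag{5}$$

Assumption A gives $\mathrm{Cov}(x)\succeq\sigma^2I_d$ and $\|\mathbb Ex\|\le1$. So for unit $u\in\mathbb R^p$ we have $\mathbb E(u^\top\tilde x)^2\ge c$, and also $\mathbb Ee^{|u^\top\tilde x|/2}\le3$. By (3), $\mathbb E\min(|u^\top\tilde x|,1)\ge2c_0$ for some constant $c_0>0$.

Let $F(\cdot\mid x)$ be the conditional distribution function of $e=y-\theta_\star^\top\tilde x$. For $\|u\|\le1$, Assumption B gives

$$\mathbb E[\ell(e-u^\top\tilde x)-\ell(e)]=\mathbb E\int_0^{u^\top\tilde x}\big(F(s\mid x)-F(0\mid x)\big)\,ds\ge\frac{\mathbb E\min(|u^\top\tilde x|,1)^2}{2\beta}\ge c\|u\|^2.$$

Set $\varrho=c_0/(12+6\beta)$. With probability at least $1-Ce^{-cn}$, the following hold.

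- Both fits are within $\varrho^2$ of $\theta_\star$. Indeed, by Lemma A.1 both empirical excess losses are positive on the sphere of that radius, and they are convex.
- For all unit $u$, $\sum_{j\le n}|u^\top\tilde x_j|\le3n$ and $\sum_{j\le n}\min(|u^\top\tilde x_j|,1)\ge c_0n$, again by Lemma A.1.
- At most $3\beta\varrho n$ indices have $|e_j|\le\varrho$, by Hoeffding's inequality.

Then $|\tilde x_j^\top(\theta-\theta_\star)|>\varrho$ for at most $3\varrho n$ indices, and likewise for $\theta'$. Every other index with $|e_j|>\varrho$ lies in $\mathcal U$. So $\mathcal U$ omits at most $(6+3\beta)\varrho n=c_0n/2$ indices, which gives (5). Put $D=\mathbb E[\|\Delta\|;\mathcal E]$.

**Step 2. Lower bound.** Fix $j\le n$ and condition on all the data except $y_j$. Suppose $r_j>0$ for some value of $y_j$, and let $t$ be the fitted value at $x_j$. By Lemma B.1(a), the same fit is the unique optimum for every $y_j>t$. Two such half-lines overlap, so they carry the same fit. Thus, up to a null set, $\{y_j:r_j>0\}$ is either empty or a half-line $(t,\infty)$ on which $\theta$ is constant and $\theta^\top\tilde x_j=t$.

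The same holds for $r_j'$, with a threshold $t'$, and for negative residuals. In particular, for $\rho>0$,

$$\mathbb P(0<|r_j|\le\rho)+\mathbb P(0<|r_j'|\le\rho)\le4\beta\rho.\tag{6}$$

Now suppose $j\in\mathcal U$ with $r_j>0$ for some value of $y_j$. At every such value, $|\tilde x_j^\top\Delta|=|t-t'|$, and both $t$ and $t'$ are within $1$ of $\theta_\star^\top\tilde x_j$. Values of $y_j$ between $t$ and $t'$ put $j$ in $\mathcal T$, and they have conditional probability at least $|t-t'|/\beta$. Negative residuals are treated in the same way. Hence $\mathbb E[|\tilde x_j^\top\Delta|;j\in\mathcal U]\le2\beta\,\mathbb P(j\in\mathcal T)$. Summing over $j$ and using (5),

$$\mathbb E|\mathcal T|\ge c_1nD.\tag{7}$$

**Step 3. Upper bound.** Subtracting the two optimality conditions gives $\sum_{j\le n}(\eta_j-\eta_j')\tilde x_j=\eta_N'\tilde x_N$. Taking the inner product with $\Delta$,

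$$\sum_{j\le n}(\eta_j-\eta_j')(r_j-r_j')\le\|\tilde x_N\|\|\Delta\|.\tag{8}$$

Each term on the left is nonnegative, by convexity of $\ell$.

Let $\tau=p^{-1/4}$, and call an index *marginal* if it belongs to one of the two bases with a multiplier within $\tau$ of an endpoint of $I$. Apply Theorem 3 with $k=1$ at sample sizes $n$ and $N$. The expected number of marginal indices is at most $Cp\tau\log(e/\tau)$.

Let $j\in\mathcal T$ be non-marginal, and suppose neither of its residuals has absolute value in $(0,\rho]$. Then $|\eta_j-\eta_j'|\ge\tau$ and $|r_j-r_j'|\ge\rho$. By (8), there are at most $\|\tilde x_N\|\|\Delta\|/(\rho\tau)$ such indices.

Put $K=2\sqrt p\log n$. A union bound over coordinates gives $\mathbb P(\|\tilde x_N\|>K)\le2/n$. On that event and on $\mathcal E^c$ we use $|\mathcal T|\le n$. With (6), this yields

$$\mathbb E|\mathcal T|\le4\beta\rho n+Cp\tau\log(e/\tau)+\frac{KD}{\rho\tau}+C.$$

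Choose $\rho=2K/(c_1n\tau)$ and compare with (7). This gives $nD\le Cp^{3/4}\log n$. Finally, $\mathrm{Coverage}$ is $2\beta$-Lipschitz, so the expected change in coverage is at most $2\beta D+\mathbb P(\mathcal E^c)$. ∎

## D Proof of Theorem 3

In this section $N$ is any sample size, and $\kappa=p/N$, $L$ and $\varepsilon$ are defined from it. Extend $\varphi$ by zero outside $I$. With $\eta$ given by (4) for $h=\{1,\dots,p\}$, set

$$M_k(N,\gamma)=\binom Np\,\mathbb E\Big[\prod_{i=1}^k\varphi(\eta_i);\ \Omega_{N,\gamma}\Big].$$

By Lemma B.1, $M_0\le1$, and the left side of Theorem 3 equals $M_k(N,0)$.

**Lemma D.1** (Comparison). *If $\kappa\le\kappa_0$, $|\gamma|\le p$ and $1\le k\le p/2$, then*

$$M_k(N,\gamma)\le\Big(\bar\varphi+C\varepsilon\,\bar\varphi\log\frac e{\bar\varphi}\Big)\sup_{|\gamma'-\gamma|\le2}M_{k-1}(N-2,\gamma')+C\kappa^{2p}.$$

Apply the lemma $k$ times, starting from $(N,0)$. The sample size stays above $N/2$, and $|\gamma|$ stays at most $p$. For small $\kappa_0$ each multiplicative factor is at most $2$, so the additive terms total at most $C2^k(2\kappa)^{2p}\le C\kappa^p$. This proves Theorem 3. ∎

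It remains to prove Lemma D.1. We first establish the density estimate on which it rests.

### D.1 Flatness of the conditional density

Let $B$ denote the first $p$ data points and $\theta_B$ their interpolant. Let $J=\{p+1,\dots,N-2\}$ and $m=|J|\ge N/2$. Define

$$A=\sum_{j\in J}\psi_j,\qquad S=\sum_{j\in J}\psi_jx_j,\qquad V=\psi_{N-1}x_{N-1}+\psi_Nx_N.$$

Let $\mathcal F$ be generated by $B$ and $(\xi_j,\psi_j)_{j\in J}$, and put $\mu=\mathbb E[S\mid\mathcal F]$.

**Lemma D.2.** *There are constants $C_1,C_2$ such that the following holds for $\kappa\le\kappa_0$, with $R=C_1\sqrt{mpL}$ and $\delta=C_2\sqrt{\kappa L}\in[1/R,1]$. There is an event $\mathcal G\in\mathcal F$ on which*

*(i) $S$ has a log-concave conditional density $g=e^{-U}$, and on $\{\|s-\mu\|\le2R\}$ the function $U$ has subgradients, all of norm at most $\delta$;*

*(ii) $|\mathrm{Coverage}(\theta_B)-\alpha+A/m|\le\delta$.*

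*Moreover, $\mathbb P(\mathcal G^c\cup\{\|S+V-\mu\|>R\})\le4e^{-3pL}$. The objects $\mathcal G$, $g$ and $\mu$ depend on $B$ only through $\theta_B$.*

*Proof.* Work conditionally on $B$. Given $\mathcal F$, the pairs $(x_j,y_j)$, $j\in J$, are independent, and each has a log-concave law restricted to a half-space. So $S$ is conditionally log-concave. Put

$$x_j^\circ=x_j-\mathbb E[x_j\mid\mathcal F],\qquad w_j(u)=\mathbb E\big[|u^\top x_j^\circ|\,\big|\,\mathcal F\big].$$

The $w_j$ are i.i.d. seminorms. For unit $u$, Jensen's inequality gives $\mathbb Ee^{w_j(u)/2}\le\mathbb Ee^{|u^\top x_j^\circ|/2}\le2$.

We first bound $\mathbb Ew_j(u)$ from below. Let $s_j$ be the standard deviation of $u^\top x_j$ given $\xi_j$. Then $\mathbb Es_j^2\ge\sigma^2$ and $\mathbb Es_j^4\le24$, so Hölder's inequality gives $\mathbb Es_j\ge\sigma^3/5$. Given $\xi_j$ with $s_j>0$, the density of $u^\top x_j$ is at most $1/s_j$, and $\mathbb E[u^\top x_j\mid\mathcal F]$ takes at most two values. Hence $\mathbb P(|u^\top x_j^\circ|\le t\mid\xi_j)\le4t/s_j$. Integrating in $t$,

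$$\mathbb Ew_j(u)\ge\mathbb Es_j/8\ge\sigma^3/40.$$

By (3) and Lemma A.1, with probability at least $1-3e^{-cm}$,

$$\sum_{j\in J}\min(w_j(u),1)\ge cm\qquad\text{for all unit }u.\tag{9}$$

For centered $Y$, the inequality $e^y\ge1+y+y_+^2/2$ gives $\mathbb Ee^Y\ge1+(\mathbb E|Y|)^2/8$. Also $|\psi_j|\ge\min(\alpha,1-\alpha)$. So under (9), for $\|a\|\le1$,

$$\log\mathbb E\big[e^{a^\top(S-\mu)}\mid\mathcal F\big]\ge c\sum_{j\in J}\min(w_j(a),1)^2\ge c_2m\|a\|^2,$$

where the last step is Cauchy–Schwarz. In particular, $S$ is not conditionally supported on a hyperplane, and so has a density.

The vectors $\psi_jx_j^\circ$ are i.i.d. and centered, with sum $S-\mu$. If $R\le m$, Bernstein's and Markov's inequalities on a $1/2$-net give

$$\mathbb P(\|S-\mu\|>R/2)\le2\cdot5^de^{-cR^2/m},\qquad\mathbb P(\|V\|>R/2)\le4\cdot5^de^{-R/4}.$$

Since $R\ge R^2/m=C_1^2pL$, both are at most $e^{-3pL}$ for large $C_1$. Fix such a $C_1$. For small $\kappa_0$ we have $R\le m$ and $3R<c_2m$. Lemma A.2 then gives (i) under (9), provided $C_2$ is large.

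Finally, $\alpha-A/m$ is an average of $m$ i.i.d. Bernoulli variables with mean $\mathrm{Coverage}(\theta_B)$. So (ii) fails with probability at most $2e^{-2m\delta^2}\le e^{-3pL}$. Let $\mathcal G$ be the event that (9) and (ii) hold. Shrink $\kappa_0$ so that $\delta\le1$ and $3e^{-cm}\le e^{-3pL}$. ∎

### D.2 Proof of Lemma D.1

Write $G(\eta)=\prod_{i<k}\varphi(\eta_i)$ and $s(\eta)=-\sum_{i\le p}\eta_ix_i$. For $\nu\in\{-1,0,1\}$ and $t\in(-1,1)$, let $v=v(\nu,t)\in\mathbb R^p$ have $v_k=t$, $v_p=\nu-t$, and all other entries zero. Moving along $v$ does not change $G$. For $\eta\in I^p$, measurable $f\ge0$ and either choice of sign,

$$\sum_\nu\int_{-1}^1f(\eta_k\pm t)\,\mathbf 1\{\eta\pm v\in I^p\}\,dt=\int_If.\tag{10}$$

Indeed, for almost every $t$ exactly one $\nu$ puts the last coordinate in $I$. That $\nu$ satisfies $|\nu-t|<1$.

For a nonnegative $f(\eta)$, which may also depend on $\mathcal F$, define

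$$\langle f\rangle_{\gamma'}=\mathbb E\Big[\mathbf 1_{\mathcal G}\,|\det(\tilde x_1,\dots,\tilde x_p)|\int_{\{\eta\in I^p:\ \sum_i\eta_i=\gamma'-A\}}f(\eta)\,d\eta_1\cdots d\eta_{p-1}\Big].$$

The map $s$ sends each hyperplane $\{\sum_i\eta_i=\text{const}\}$ affinely onto $\mathbb R^d$, and this determinant is its Jacobian. For the first $N-2$ samples, (4) reads $\sum_i\eta_i=\gamma'-A$ and $s(\eta)=S$. A change of variables therefore gives

$$\big\langle f(\eta)\,g(s(\eta))\big\rangle_{\gamma'}=\mathbb E\big[f(\eta);\ \mathcal G\cap\Omega_{N-2,\gamma'}\big].\tag{11}$$

**Step 1. Prescribe the sides of two points.** Let $\Pi_1,\Pi_0,\Pi_{-1}$ be the events that $(\psi_{N-1},\psi_N)$ equals $(\alpha,\alpha)$, $(\alpha,\alpha-1)$ and $(\alpha-1,\alpha-1)$, respectively. Put $\pi_1=(1-\alpha)^2$, $\pi_0=\alpha(1-\alpha)$ and $\pi_{-1}=\alpha^2$.

On $\Omega_{N,\gamma}$, equation (4) shows that the number of points below the fit is $\alpha(N-p)+\sum_{i\le p}\eta_i-\gamma$. This is within $2p$ of $\alpha(N-p)$. The points $p+1,\dots,N$ are exchangeable given $\eta=(\eta_1,\dots,\eta_p)$. Hence $\mathbb P(\Pi_\nu\mid\eta)\ge\pi_\nu/(1+C\kappa)$ on $\Omega_{N,\gamma}$. By (10) with $f=1$,

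$$M_k(N,\gamma)\le(1+C\kappa)\binom Np\sum_\nu\frac1{\pi_\nu}\int_{-1}^1\mathbb E\big[f_v(\eta);\ \Omega_{N,\gamma}\cap\Pi_\nu\big]\,dt,\tag{12}$$

where $f_v(\eta)=G(\eta)\varphi(\eta_k)\mathbf 1\{\eta+v\in I^p\}$.

**Step 2. Delete the two points.** Since $\binom Np\le e^{pL}$, the exceptional event of Lemma D.2 contributes at most $C\kappa^{2p}$ to (12).

Put $\gamma_0=\gamma+1-2\alpha$. On $\Pi_\nu$, equation (4) reads $\sum_i\eta_i=\gamma_0-\nu-A$ and $s(\eta)=S+V$. The last two points are independent of $(\mathcal F,S)$. So the remaining part of the expectation in (12) equals

$$\Big\langle f_v(\eta)\,\mathbf 1\{\|s(\eta)-\mu\|\le R\}\ \mathbb E\big[\mathbf 1_{\Pi_\nu}\,g(s(\eta)-V)\mid\mathcal F\big]\Big\rangle_{\gamma_0-\nu}.$$

The domain of integration is empty unless $|A|\le2p+2$. In that case Lemma D.2(ii) gives $\mathbb P(\Pi_\nu\mid\mathcal F)\le\pi_\nu+C\delta$.

For $\|s-\mu\|\le R$, let $a_0$ be a subgradient of $U$ at $s$. Convexity gives $g(s-V)\le g(s)e^{a_0^\top V}$ for every $V$. Since $\|a_0\|\le\delta\le1$, Assumption A(b) and Jensen's inequality give $\mathbb E[e^{|a_0^\top V|}\mid\mathcal F]\le4^\delta\le1+3\delta$. Therefore

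$$\mathbb E\big[\mathbf 1_{\Pi_\nu}\,g(s-V)\mid\mathcal F\big]\le(\pi_\nu+C\delta)\,g(s).$$

Let $\tilde g(s)=g(s)\min\{1,(2-\|s-\mu\|/R)_+\}$, which equals $g$ on the ball of radius $R$. As $\binom Np\le(1+C\kappa)\binom{N-2}p$, we obtain

$$M_k(N,\gamma)\le(1+C\delta)\binom{N-2}p\sum_\nu\int_{-1}^1\big\langle f_v(\eta)\,\tilde g(s(\eta))\big\rangle_{\gamma_0-\nu}\,dt+C\kappa^{2p}.\tag{13}$$

**Step 3. Move the multipliers.** By Lemma D.2(i) and $1/R\le\delta$, the function $\tilde g$ is Lipschitz. Almost everywhere, $\nabla\tilde g(s)=g(s)a(s)$ for a vector $a(s)$ with $\|a(s)\|\le2\delta$. Put

$$\chi(s)=|a(s)^\top x_k|+|a(s)^\top x_p|.$$

Recall that $\tilde g\le g$, and that $|v_k|,|v_p|\le1$ whenever $\eta$ and $\eta+v$ lie in $I^p$. For fixed $v$ and almost every such $\eta$ in the hyperplane of integration,

$$\tilde g(s(\eta))\le g(s(\eta+v))+\int_0^1(g\chi)\big(s(\eta+\lambda v)\big)\,d\lambda.\tag{14}$$

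Insert (14) into (13). In the first term, substitute $\zeta=\eta+v$. This translation takes the hyperplane for $\gamma_0-\nu$ to the hyperplane for $\gamma_0$, whatever $\nu$ is. By (10) with the minus sign, and then (11),

$$\binom{N-2}p\sum_\nu\int_{-1}^1\big\langle f_v(\eta)\,g(s(\eta+v))\big\rangle_{\gamma_0-\nu}\,dt\le\bar\varphi\,M_{k-1}(N-2,\gamma_0).\tag{15}$$

**Step 4. Bound the cost of the move.** In the second term of (14), fix $\nu$ and $\lambda$ and substitute $\zeta=\eta+\lambda v$. By convexity, $\zeta\in I^p$. It lies on the hyperplane for $\gamma'=\gamma_0-(1-\lambda)\nu$. This $\gamma'$ does not depend on $t$ and satisfies $|\gamma'-\gamma|\le2$. Moreover,

$$\int_{-1}^1\varphi(\zeta_k-\lambda t)\,dt\le\min(2,\bar\varphi/\lambda).$$

By (11), the contribution of $(\nu,\lambda)$ to (13) is at most

$$C\min(2,\bar\varphi/\lambda)\binom{N-2}p\,\mathbb E\big[G(\eta)\chi(S);\ \mathcal G\cap\Omega_{N-2,\gamma'}\big].\tag{16}$$

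The events in (16), the vector $a(S)$ and the product $G(\eta)$ are unchanged when the points $k,\dots,p$ are permuted. Averaging over these indices, of which there are at least $p/2$, bounds the expectation in (16) by

$$\frac{8\delta}p\,\mathbb E\big[G(\eta)\,T;\ \Omega_{N-2,\gamma'}\big],\qquad T:=\sup_{\|u\|=1}\sum_{i\le p}|u^\top x_i|.$$

A $1/2$-net gives $\mathbb Ee^{T/2}\le5^d2^p\le10^p$. Hence $\mathbb E(T-12pL)_+\le2\cdot10^pe^{-6pL}\le2e^{-3pL}$. So (16) is at most

$$C\min(2,\bar\varphi/\lambda)\big(\delta L\,M_{k-1}(N-2,\gamma')+\kappa^{2p}\big).$$

Finally, $\delta L\le C\varepsilon$ and $\int_0^1\min(2,\bar\varphi/\lambda)\,d\lambda\le2\bar\varphi\log(e/\bar\varphi)$. Integrating over $\lambda$, summing over $\nu$, and combining with (13) and (15) proves the lemma. ∎

## E Proof of Theorem 2

We construct a noise law for which the limiting distribution of the multipliers is explicit. As in [1] and [10], convergence is proved by Gaussian comparison. Notation in this section is local. By equivariance we may take $y=z$, independent of $x\sim\mathcal N(0,I_d)$.

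**Step 1. The noise.** For small $\lambda>0$, let

$$z\sim q_0\,\mathcal N(1,1)+q_+\,\mathcal N(1/\lambda,1)+q_-\,\mathcal N(-1/\lambda,1).$$

Let $G\sim\mathcal N(0,1)$ be independent of $z$. Put $W=z+G$, and let $H$ be the projection of $W/\lambda$ onto $\bar I=[\alpha-1,\alpha]$. We choose the weights so that

$$q_0+q_++q_-=1,\qquad\mathbb EH=0,\qquad\mathbb P(H\in I)=\lambda^2\,\mathbb EH^2=:\bar\kappa.\tag{17}$$

These equations are linear in the weights. Let $f$ be the $\mathcal N(1,2)$ density. Divide the third equation by $\lambda$ and let $\lambda\to0$. The third equation becomes $f(0)q_0=0$, and the limiting system is nonsingular with solution $(0,1-\alpha,\alpha)$. So (17) has a nearby solution for small $\lambda$. The third equation then gives $q_0\sim\lambda\alpha(1-\alpha)/f(0)>0$ and $\bar\kappa\sim\alpha(1-\alpha)\lambda^2$.

The two outer components contribute an exponentially small amount to the density of $H$ on $I$. Since $f'(0)/f(0)=1/2$, the density of $H$ given $H\in I$ is $1+\frac\lambda2(t-\alpha+\frac12)+O(\lambda^2)$. Direct integration gives

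$$\int_I\mathrm{fr}(t)\big(t-\alpha+\tfrac12\big)\,dt=\tfrac1{12}-\tfrac12\alpha(1-\alpha).$$

As $\mathbb EH=0$, we conclude that

$$\mathbb P(H<0)=\mathbb E\,\mathrm{fr}(H)=\alpha_{\bar\kappa}+\frac{\bar\kappa\lambda}4\Big(\frac16-\alpha(1-\alpha)\Big)+O(\bar\kappa\lambda^2).\tag{18}$$

Fix a small $\lambda$ and let $d/N\to\bar\kappa$. We show that the empirical law of the multipliers $\hat\eta\in\mathbb R^N$ converges weakly, in probability, to the law of $H$. That law has no atom at $0$. So $\hat C\to\mathbb P(H<0)$, and the theorem follows from (2) and (18). From now on, constants may depend on $\lambda$.

**Step 2. Gaussian comparison.** Let $X$ be the $N\times d$ input matrix and $\mathbf z$ the label vector. Let $\mathcal K=\{\eta\in\bar I^N:\sum_i\eta_i=0\}$. By duality, $\hat\eta$ maximizes $\eta^\top\mathbf z$ over $\eta\in\mathcal K$ with $X^\top\eta=0$. Let $\mathbf g\in\mathbb R^N$ and $\mathbf g'\in\mathbb R^d$ be independent standard Gaussian vectors. For compact $\mathcal S\subset\mathcal K$ and $r>0$, put

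$$\Phi_r(\mathcal S)=\max_{\eta\in\mathcal S}\big[\eta^\top\mathbf z-r\|X^\top\eta\|\big],\qquad\phi_r(\mathcal S)=\max_{\eta\in\mathcal S}\big[\eta^\top\mathbf z-r(\|\mathbf g'\|\|\eta\|-\mathbf g^\top\eta)_+\big].$$

Apply [15, Theorem 3], conditionally on $\mathbf z$, to $\max_{\eta\in\mathcal S}\min_{\|w\|\le r}\eta^\top(\mathbf z+Xw)$. It states that

$$\mathbb P(\Phi_r>t)\le2\,\mathbb P(\phi_r\ge t),\qquad\text{and, for convex }\mathcal S,\qquad\mathbb P(\Phi_r<t)\le2\,\mathbb P(\phi_r\le t).\tag{19}$$

By Gaussian integration by parts and (17),

$$\mathbb E[GH]=\bar\kappa/\lambda=\lambda\,\mathbb EH^2=\sqrt{\bar\kappa\,\mathbb EH^2}.\tag{20}$$

**Step 3. The optimal value is large.** Put $v_\star=\mathbb E[Hz]$. Let $H'=\alpha-\mathbf 1\{G<g_\alpha\}$, where $g_\alpha$ is the standard normal $\alpha$-quantile. For small $\bar\kappa$ we have $\mathbb E[GH']>\sqrt{\bar\kappa\,\mathbb EH'^2}$. By (20) and convexity, the centered variable $(1-t)H+tH'$ satisfies the same strict inequality for every $t\in(0,1]$.

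Evaluate this variable at the coordinates of $(\mathbf z,\mathbf g)$. The resulting vector lies in $\bar I^N$ and has sum $o_P(N)$. Mixing it, with weight $o_P(1)$, with the constant vector $\alpha$ or $\alpha-1$ puts it in $\mathcal K$. With probability tending to one, the result satisfies $\mathbf g^\top\eta\ge\|\mathbf g'\|\|\eta\|$, so it bounds $\phi_r(\mathcal K)$ from below for all $r$ at once.

As $r\to\infty$, $\Phi_r(\mathcal K)$ decreases to $\hat\eta^\top\mathbf z$. Since $t$ can be arbitrarily small, (19) gives

$$\hat\eta^\top\mathbf z\ge Nv_\star-o_P(N).\tag{21}$$

**Step 4. Other empirical laws are suboptimal.** Form the vectors $\mathbf W$ and $\mathbf H$ from $(\mathbf z,\mathbf g)$. We have $\|\mathbf g'\|=\lambda\|\mathbf H\|+o_P(\sqrt N)$. By (20), uniformly over $\eta\in\mathcal K$, the objective of $\phi_1$ is at most

$$\eta^\top\mathbf W-\lambda\|\mathbf H\|\|\eta\|+o_P(N)=Nv_\star-\mathcal D(\eta)+o_P(N),$$

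where

$$\mathcal D(\eta)=(\mathbf H-\eta)^\top(\mathbf W-\lambda\mathbf H)+\lambda\big(\|\mathbf H\|\|\eta\|-\mathbf H^\top\eta\big).$$

Both terms of $\mathcal D$ are nonnegative, the first because $\mathbf H$ is a projection.

The following holds with probability tending to one. Suppose $\mathcal D(\eta)\le\rho N$ with $\rho\le1$, and put $a=\|\eta\|/\|\mathbf H\|$. The second term gives $\|\eta-a\mathbf H\|\le C\sqrt{\rho N}$. The first then gives $|1-a|\,\mathbf H^\top(\mathbf W-\lambda\mathbf H)\le C\sqrt\rho\,N$. Since $\mathbb E[H(W-\lambda H)]>0$, it follows that $\|\eta-\mathbf H\|\le C\sqrt{\rho N}$.

Now fix a Lipschitz function $\varphi$ and $t>0$, and let

$$\mathcal S=\Big\{\eta\in\mathcal K:\ \Big|\frac1N\sum_i\varphi(\eta_i)-\mathbb E\varphi(H)\Big|\ge t\Big\}.$$

For small $\rho$, the law of large numbers and the preceding bound give $\mathcal D>\rho N$ on $\mathcal S$, with probability tending to one. By (19), $\Phi_1(\mathcal S)\le N(v_\star-\rho/2)$ with probability tending to one. Since $X^\top\hat\eta=0$, (21) shows that $\mathbb P(\hat\eta\in\mathcal S)\to0$. This is the required convergence. ∎
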